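# Random Bures channels: generation, curvature and volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bures measure on the Choi matrices of quantum channels with input dimension $N$ and output dimension $M\ge2$. A rejection-free random walk is constructed which preserves this measure exactly. For $M^2\ge 2N$, and so in particular for $M=N$, we prove that it comes within total variation $\varepsilon$ of the measure after a number of steps polynomial in $NM$ and $\ln(1/\varepsilon)$. The start is explicit and exact arithmetic is assumed. The density is log-convex, and the proof rests on geometry: the Ricci curvature of the set of channels is at least $M^2-2N$. For all $N$ and $M\ge2$ we express the Bures volume of this set as an average over the Gaussian unitary ensemble of size $N$. For qubit channels, with Choi matrices of trace two, it equals $\pi^6(896-285\pi)/11520$. These results also hold for measurements with $s\ge3$ outcomes, with $s$ in place of $M^2$.

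## 1. Introduction

Two measures on density matrices are in common use: the flat Hilbert–Schmidt measure and the Bures measure [1]. The second is the volume element of the quantum Fisher information, and it serves as a counterpart of the Jeffreys prior. Sommers and Życzkowski found its total volume [2] and its Laplace transform [3]. Osipov, Sommers and Życzkowski [4] showed how to draw from it. If $G$ is a Ginibre matrix and $U$ is a Haar unitary, then $(1+U)GG^\dagger(1+U^\dagger)$, divided by its trace, is a Bures state.

Estimating an unknown process or detector calls for a prior on channels. A channel is described by its Choi matrix $J\ge0$ on $\mathbb C^N\otimes\mathbb C^M$, subject to ${\rm Tr}_2J=1$. The flat measure on this set is well understood. One generates it by taking a Wishart matrix $\rho$ and forming

$$J=({\rm Tr}_2\rho)^{-1/2}\,\rho\,({\rm Tr}_2\rho)^{-1/2},\tag{1}$$

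see [5, 6], and [7] for measurements. Here and below an $N\times N$ matrix $Y$ acts as $Y\otimes1$. Priors of this kind are used in Bayesian process tomography [8].

The fidelity of Choi matrices is a standard way to compare processes [9], and it defines a Bures measure on channels. For $N\ge2$ we know of no earlier volume formula for this measure and no generator with a proved guarantee. There are three obstacles.

- Inserting a Bures state into (1) gives the wrong distribution (Appendix B).
- The constraint couples the eigenvalues of $J$ to its eigenvectors, so the problem does not reduce to a gas of eigenvalues.
- The density is unbounded and log-*convex*, so the theory of sampling log-concave distributions does not apply.

Our aim is to generate this measure and to find its volume. In [4] the Bures density is written as a Gaussian integral over an auxiliary Hermitian matrix $H$. We treat $H$ as a velocity. Fix an integer $L$. One step of the walk keeps $J$ with probability $1/2$, and otherwise proceeds as follows.

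a) Choose $k\in\{1,\dots,L\}$ uniformly and put $\tau=2^{-k}$. Draw a Hermitian $H_0$ with density proportional to $\exp(-{\rm Tr}JH_0^2/2\tau^2)$. Set $H=H_0-\frac12{\rm Tr}_2(H_0J+JH_0)$.

b) With $Q={\rm Tr}_2(HJ)$ and $S={\rm Tr}_2(HJH)$, compute

$$\exp\begin{pmatrix}Q&1\\-S&Q\end{pmatrix}=\begin{pmatrix}E&F\\ *&*\end{pmatrix},\qquad W=e^{-Q}(E+FH),\qquad J\mapsto WJW^\dagger .\tag{2}$$

A step takes one diagonalisation, one exponential of size $2N$ and a few matrix products. The density is never evaluated and no move is rejected.

We prove that this walk preserves the Bures measure in all dimensions, and that it converges in polynomially many steps when $M^2\ge2N$ (Theorem 1). The key is that the Ricci curvature of the set of channels is at least $M^2-2N$ (Theorem 2). With no restriction on $N$, we then obtain the Bures volume (Theorem 3) and the limiting spectrum of $J$ as $M\to\infty$ (Theorem 4).

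Monte Carlo methods based on geodesics are well established [10]. The mixing bounds of [11, 12] for non-negatively curved manifolds need an upper bound on the curvature as well. No such bound is available here, since the Bures curvature diverges near matrices of corank two, already for states [13]. We use the conductance method of Lovász and Simonovits [14], with isoperimetry weighted by the distance to the boundary. That idea comes from work on Euclidean convex bodies [15, 16].

Section 2 fixes the definitions. Section 3 derives the step (2) and proves invariance. Section 4 bounds the curvature, and section 5 deduces the mixing time. Sections 6 and 7 treat the volume and the spectrum. Two auxiliary lemmas are placed in the appendices.

## 2. Ensembles of random channels

Channels and measurements can be handled together. Let $\mathcal B$ be the algebra of complex block-diagonal matrices with blocks of sizes $M_1,\dots,M_r$, and let $\mathcal A=\mathbb C^{N\times N}\otimes\mathcal B$. Put

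$$M=\sum_\alpha M_\alpha,\qquad s=\sum_\alpha M_\alpha^2,\qquad D=NM,\qquad d=N^2(s-1).$$

We consider the convex set

$$\Omega=\{J\in\mathcal A:\ J>0,\ {\rm Tr}_2J=1\},$$

which has dimension $d$. A single block gives channels, with $s=M^2$. Blocks of size one give positive operator valued measures (POVMs) with $s$ outcomes. Other choices include instruments. We assume $s\ge3$ throughout, so that $d\ge2$ and $D\le2d$. In step a) the matrix $H_0$ is drawn from $\mathcal A$.

On Hermitian elements of $\mathcal A$ define $L_JH=(JH+HJ)/2$. The Bures metric is

$$|Z|_J^2=\tfrac14{\rm Tr}\,ZL_J^{-1}Z=\frac12\sum_{j,k}\frac{|Z_{jk}|^2}{\lambda_j+\lambda_k},\tag{3}$$

where $\lambda_j$ are the eigenvalues of $J$ and the pairs $j,k$ lie in a common block. Since ${\rm Tr}\,HL_JH={\rm Tr}JH^2$,

$$J\le cJ'\quad\Longrightarrow\quad L_J\le cL_{J'}\quad\text{and}\quad |Z|^2_{J'}\le c\,|Z|_J^2 .\tag{4}$$

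On the cone $J>0$ the volume element is $2^{-N^2s}w(J)\,dJ$. Here $dJ$ is the Hilbert–Schmidt volume and

$$w(J)=(\det L_J)^{-1/2}=\prod_{j,k}\Big(\frac{\lambda_j+\lambda_k}{2}\Big)^{-1/2}.\tag{5}$$

As $L_J$ is linear in $J$, the function $\ln w$ is convex.

We restrict the metric (3) to $\Omega$. Write ${\rm dist}$ for the resulting path distance, ${\rm vol}$ for the volume, and $V_{N,s}={\rm vol}(\Omega)$. The *Bures measure* is $\mu={\rm vol}/V_{N,s}$.

For a Hermitian $N\times N$ matrix $Y$, the gradient of $J\mapsto{\rm Tr}\,YJ$ in the cone has squared length $4{\rm Tr}JY^2$. On $\Omega$ this equals $4{\rm Tr}\,Y^2$. Hence the Jacobian of the map ${\rm Tr}_2$ in the coarea formula is the constant $2^{N^2}$ on $\Omega$. It follows that $\mu$ has density proportional to $w$ with respect to the flat measure on $\Omega$. For $N=1$ and one block it is the Bures measure on states.

## 3. Generating Bures channels

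We start the walk at $J_0=1/M+Z$. The matrix $Z$ is uniform in the Hilbert–Schmidt ball of radius $1/(2M)$ in the space of Hermitian elements of $\mathcal A$ with ${\rm Tr}_2Z=0$. The matrix operations of a step are taken to be exact.

**Theorem 1.** *The walk a), b) stays in $\Omega$ almost surely and is reversible with respect to $\mu$. There is an absolute constant $C$ such that, if $s\ge2N$, $0<\varepsilon<1$ and*

$$L\ge C\big(d\ln d+\ln(1/\varepsilon)\big),\qquad T\ge C\,d^{7}L^3,$$

*then the law of the matrix reached after $T$ steps is within $\varepsilon$ of $\mu$ in total variation.*

We prove reversibility here and the rate of convergence in section 5.

**Purifications.** Following Uhlmann [17], write $J=AA^\dagger$ with $A\in\mathcal A$. Give $\mathcal A$ the scalar product $\langle X,X'\rangle={\rm Re\,Tr}\,XX'^\dagger$. The set

$$\mathcal S=\{A\in\mathcal A:\ {\rm Tr}_2AA^\dagger=1\}$$

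is the Stiefel manifold of orthonormal $N$-frames in $\mathbb C^{Ns}$, as one sees by grouping the rows of $A$ by their input index. Its normal space at $A$ consists of the vectors $YA$, with $Y$ Hermitian of size $N$, and $|YA|^2={\rm Tr}\,Y^2$.

The unitary group of $\mathcal A$ acts on $\mathcal S$ by the isometries $A\mapsto AU$. The stabiliser of $A$ is trivial exactly when $A$ is invertible. A vector $X$ is *horizontal*, that is, orthogonal to the orbit, when $A^\dagger X$ is Hermitian.

For invertible $A$ the horizontal vectors are $X=HA$ with $H$ Hermitian. Such a vector moves $J$ with velocity $Z=2L_JH$, and $|X|^2={\rm Tr}JH^2=|Z|_J^2$. Thus $A\mapsto AA^\dagger$ is a Riemannian submersion from the invertible part of $\mathcal S$ onto $\Omega$.

In step a), the vector $H_0A$ is an isotropic Gaussian in the horizontal space, and passing to $HA$ removes its normal component. So $X=HA$ represents a Gaussian tangent vector to $\Omega$ with density

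$$\phi_\tau(|X|)=(2\pi\tau^2)^{-d/2}e^{-|X|^2/2\tau^2}.$$

**Geodesics.** A geodesic of $\mathcal S$ has normal acceleration. Differentiating the constraint twice gives

$$\ddot A=-S(t)A,\qquad S(t)={\rm Tr}_2\dot A\dot A^\dagger.\tag{6}$$

We integrate this as in [18]. The anti-Hermitian matrix $Q={\rm Tr}_2\dot AA^\dagger$ is constant, and $\dot S=SQ-QS$. Hence $S(t)=e^{-tQ}S(0)e^{tQ}$, and

$$\frac{d}{dt}\begin{pmatrix}e^{tQ}A\\ e^{tQ}\dot A\end{pmatrix}=\begin{pmatrix}Q&1\\-S(0)&Q\end{pmatrix}\begin{pmatrix}e^{tQ}A\\ e^{tQ}\dot A\end{pmatrix}.$$

For $\dot A(0)=HA(0)$ we obtain $A(1)=WA(0)$, with $W$ as in (2).

By (6) the matrix $A^\dagger\dot A-\dot A^\dagger A$ is conserved. The geodesic therefore stays horizontal, even if it passes through singular matrices on the way. The function $\det A(1)$ is real analytic in $X$ and is non-zero at $X=0$. So the new point lies in $\Omega$ almost surely.

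**Reversibility.** The geodesic flow commutes with the unitary action. Its time-one map therefore induces a map $(J,X)\mapsto(J',X')$ on an open subset of $T\Omega$ of full measure.

The flow preserves the symplectic form $d\vartheta$ on $T\mathcal S$, where $\vartheta=\langle X,dA\rangle$. On horizontal vectors over invertible $A$, the form $\vartheta$ is the pull-back of the corresponding form on $T\Omega$. The induced map is thus symplectic, and it preserves the Liouville measure $d{\rm vol}(J)\,dX$. It also preserves $|X|$.

Consequently the involution $(J,X)\mapsto(J',-X')$ preserves $\phi_\tau(|X|)\,d{\rm vol}(J)\,dX$. Since it exchanges $J$ and $J'$, the transition kernel $P_\tau$ at each fixed $\tau$ is reversible. So is the mixture $P$ that defines the walk.

## 4. Curvature of the set of channels

**Theorem 2.** *Any two points of $\Omega$ are joined by a minimising geodesic inside $\Omega$, of length at most $\pi\sqrt N$. The Ricci curvature satisfies*

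$${\rm Ric}(X,X)\ge(s-2N)\,|X|^2.\tag{7}$$

*If $\kappa=s-2N>0$, then every locally Lipschitz $f$ with $|\nabla f|\le1$ obeys*

$${\rm Var}_\mu f\le1/\kappa,\qquad \mu\big(|f-\langle f\rangle|>t\big)\le2e^{-\kappa t^2/2}.\tag{8}$$

**Proof.** Two frames in $\mathcal S$ differ by a unitary $e^{iK}$ of $\mathbb C^{Ns}$ with $\|K\|\le\pi$. Hence $\mathcal S$ has diameter at most $\pi\sqrt N$.

Let $\gamma$ be a shortest geodesic in $\mathcal S$ between two orbits of invertible matrices. We show that it contains no singular matrix, by the standard argument known as Kleiner's lemma. Suppose $U$ fixes an interior point of $\gamma$. Follow $\gamma$ up to that point and $\gamma U$ afterwards. This is again a shortest path between the orbits, so it is smooth. Therefore $\gamma U=\gamma$, and $U=1$ because $\gamma(0)$ is invertible. The projection of $\gamma$ is thus a minimising geodesic in $\Omega$.

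By (6), the second fundamental form of $\mathcal S$ is $-B(X,X')A$, where

$$B(X,X')=\tfrac12{\rm Tr}_2(XX'^\dagger+X'X^\dagger).$$

Let $e_1,\dots,e_d$ be an orthonormal basis of the horizontal vectors tangent to $\mathcal S$, and let $X$ be a unit vector in their span. A Riemannian submersion does not decrease the sectional curvature of horizontal planes [19]. The Gauss equation then gives

$${\rm Ric}(X,X)\ge{\rm Tr}\Big[B(X,X)\sum_aB(e_a,e_a)\Big]-\sum_a{\rm Tr}\,B(X,e_a)^2.\tag{9}$$

Let $Y_b$ be an orthonormal basis of Hermitian $N\times N$ matrices, so that $\sum_bY_b^2=N$. We have ${\rm Tr}\,Y_bB(X,e_a)=\langle Y_bX,e_a\rangle$. By Bessel's inequality,

$$\sum_a{\rm Tr}\,B(X,e_a)^2\le\sum_b|Y_bX|^2=N.\tag{10}$$

The vectors $e_a$ and $Y_bA$ together form an orthonormal basis of all horizontal vectors. Hence

$$\sum_aB(e_a,e_a)={\rm Tr}_2R-N,\qquad R=\mathbb E\,[H_0JH_0],\tag{11}$$

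where $H_0$ is the Gaussian matrix of step a) with $\tau=1$. In the eigenbasis of $J$ its entries have variances $2/(\lambda_j+\lambda_k)$. So $R$ is diagonal, with

$$R_{jj}=\sum_k\frac{2\lambda_k}{\lambda_j+\lambda_k}.$$

For any set $I$ of indices in one block, pairing $(j,k)$ with $(k,j)$ gives

$$\sum_{j\in I}R_{jj}\ge\sum_{j,k\in I}\frac{2\lambda_k}{\lambda_j+\lambda_k}=|I|^2 .$$

For a unit vector $v\in\mathbb C^N$, the projector $|v\rangle\langle v|\otimes1$ has rank $M_\alpha$ in block $\alpha$. Its trace against $R$ in that block is at least the sum of the $M_\alpha$ smallest eigenvalues of the block, hence at least $M_\alpha^2$. Summing over blocks gives ${\rm Tr}_2R\ge s$.

Since $B(X,X)\ge0$ has unit trace, (9)–(11) yield (7). The inequalities (8) follow from Lemma 3 in Appendix A. ∎

We record two consequences for $s\ge2N$. By Bishop's comparison theorem [20], when ${\rm Ric}\ge0$ the exponential map has Jacobian at most one at every vector whose geodesic is minimising. Every point of $\Omega$ is reached from $J$ by such a vector. The area formula therefore gives, for measurable $\mathcal U\subset\Omega$,

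$$P_\tau(J,\mathcal U)\ge\int_{\mathcal U}\phi_\tau\big({\rm dist}(J,J')\big)\,d{\rm vol}(J'),\qquad V_{N,s}\le\omega_d\,(\pi\sqrt N)^d.\tag{12}$$

Here $\omega_d$ is the volume of the unit ball in $\mathbb R^d$.

## 5. Derivation of the mixing time

In this section $s\ge2N$. Let $\sigma(J)=\sqrt{\lambda_{\min}(J)}\le1$. This is the least singular value of $A$, so it is 1-Lipschitz on $\Omega$. The metric is nearly constant only on scales below $\sigma$, and we need an isoperimetric inequality on those scales. We get it by pushing $\Omega$ away from its boundary with the gradient flow of ${\rm Tr}\sqrt J$.

**Lemma 1.** *For every bounded locally Lipschitz $f$ on $\Omega$, and every $u>0$,*

$$\inf_c\int|f-c|\,d\mu\le40\,d\sqrt D\int\sigma|\nabla f|\,d\mu,\qquad \mu(\sigma<u)\le2d\sqrt M\,u.\tag{13}$$

**Proof.** Put $\Phi={\rm Tr}\sqrt J$ and $Y={\rm Tr}_2\sqrt J$. With $\Pi=|v\rangle\langle v|\otimes1$, the Schwarz inequality gives ${\rm Tr}\,\Pi\sqrt J\le({\rm Tr}\,\Pi\;{\rm Tr}\,\Pi J)^{1/2}=\sqrt M$. Thus $0\le Y\le\sqrt M$.

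As a function of $A$, $\Phi$ is the trace norm. It is convex on $\mathcal A$, and its gradient at invertible $A$ is the unitary matrix $J^{-1/2}A$. Along a horizontal geodesic of unit speed, (6) gives

$$\ddot\Phi\ge\langle J^{-1/2}A,\ddot A\rangle=-{\rm Tr}\,SY\ge-\sqrt M .$$

Hence ${\rm Hess}\,\Phi\ge-\sqrt M$ on $\Omega$.

The gradient of $\Phi$ on $\Omega$ lifts to $(J^{-1/2}-Y)A$ and has length at most $\sqrt D$. Its flow $\Psi_t$ solves

$$\dot J=2\sqrt J-YJ-JY .$$

Testing this equation on a lowest eigenvector gives $\dot\sigma\ge1-\sqrt M\sigma$ for almost all times. The sets $\{\sigma\ge u\}$ are compact, so the flow exists for all $t\ge0$. For $t\le t_0:=1/(d\sqrt M)$ we get

$$\sigma(\Psi_tJ)\ge(1-e^{-\sqrt Mt})/\sqrt M\ge t/2 .$$

By the bound on the Hessian, all $d$ singular values of the differential $\Psi_t'$ are at least $e^{-\sqrt Mt}$. For $t\le t_0$ this implies

$$\det\Psi_t'\ge e^{-t/t_0}\ge e^{-1},\qquad\|\Psi_t'\|\le e\det\Psi_t'.\tag{14}$$

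As $\Psi_t$ is injective, $\mu(\sigma\ge t/2)\ge\mu(\Psi_t\Omega)\ge1-t/t_0$. This is the second claim, which is trivial for $u>t_0/2$.

Now change variables using (14). The first bound gives

$$\int|f-f\circ\Psi_{t_0}|\,d\mu\le e\sqrt D\int_0^{t_0}dt\int_{\sigma\ge t/2}|\nabla f|\,d\mu\le2e\sqrt D\int\sigma|\nabla f|\,d\mu .$$

Lemma 3, applied to $f\circ\Psi_{t_0}$, and the second bound give

$$\inf_c\int|f\circ\Psi_{t_0}-c|\,d\mu\le2\pi e\sqrt N\int_{\sigma\ge t_0/2}|\nabla f|\,d\mu\le4\pi e\,d\sqrt D\int\sigma|\nabla f|\,d\mu .$$

Adding the two estimates completes the proof. ∎

Let ${\rm dist}_*$ be the path distance for the length element $|Z|_J/\sigma(J)$, and put $\eta=1/(12d^2)$.

**Lemma 2.** *Let ${\rm dist}_*(J_1,J_2)<\eta$ and $\sigma_1=\sigma(J_1)$. If $\sigma_1/6\le d^{3/2}\tau\le\sigma_1/3$, then $P_\tau(J_1,\cdot)$ and $P_\tau(J_2,\cdot)$ have a common part of mass at least $e^{-7}$.*

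**Proof.** The function $\ln\sigma$ is 1-Lipschitz for ${\rm dist}_*$. Therefore ${\rm dist}(J_1,J_2)\le2\eta\sigma_1\le\tau/\sqrt d$.

Consider $J=J_1+Z$ with ${\rm Tr}_2Z=0$ and $|Z|\le\sqrt{2d}\,\tau$, the norm being taken at $J_1$. From (3),

$$\|J_1^{-1/2}ZJ_1^{-1/2}\|\le2|Z|/\sigma_1\le1/d .$$

So $J\in\Omega$. By (4), $d{\rm vol}\ge(1+1/d)^{-d/2}dZ\ge e^{-1/2}dZ$ on this ellipsoid, where $dZ$ is the volume of the norm at $J_1$. Again by (4), the straight segment from $J_1$ to $J$ has length at most $(1+1/d)|Z|$. Hence, for $i=1,2$,

$${\rm dist}(J_i,J)\le|Z|+(1+\sqrt2)\,\tau/\sqrt d ,$$

which gives $\phi_\tau({\rm dist}(J_i,J))\ge e^{-5}\phi_\tau(|Z|)$.

By (12), both kernels dominate the measure $e^{-11/2}\phi_\tau(|Z|)\,dZ$ on the ellipsoid. The ellipsoid has Gaussian mass at least $1/2$, by Markov's inequality. ∎

**End of the proof of Theorem 1.** We use the following result [14, Corollary 1.5]. Let a lazy reversible chain have an atomless stationary law $\mu$, and write $\mathcal F(\mathcal U)=\int_{\mathcal U}P(J,\mathcal U^c)\,d\mu$. Suppose that $\mathcal F(\mathcal U)\ge\varphi\,(\mu(\mathcal U)-\zeta)$ whenever $\zeta<\mu(\mathcal U)\le1/2$, where $0<\zeta<1/2$. If the initial law is at most $K\mu$, then the total variation distance after $T$ steps is at most

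$$K\zeta+K(1-\varphi^2/2)^T.\tag{15}$$

On the initial ball we have $J\le3/(2M)$, so $|Z|^2_J\ge(M/6)\,{\rm Tr}Z^2$. With the volume bound in (12), we may take $K=(2\pi\sqrt{6D})^d$.

Put $u=3d^{3/2}2^{-L}$ and $\alpha=e^{-7}/(2L)$. If $\sigma(J_1)\ge u$, one of the $L$ step sizes meets the condition of Lemma 2. Then $P(J_1,\cdot)$ and $P(J_2,\cdot)$ have a common part of mass at least $\alpha$ whenever ${\rm dist}_*(J_1,J_2)<\eta$.

Given $\mathcal U$ with $\mu(\mathcal U)\le1/2$, define

$$\mathcal U_1=\{J\in\mathcal U:\sigma(J)\ge u,\ P(J,\mathcal U^c)<\alpha/2\},\qquad \mathcal U_2=\{J\notin\mathcal U:P(J,\mathcal U)<\alpha/2\},$$

and let $\mathcal U_3$ be the rest of $\Omega$. By the preceding paragraph, $\mathcal U_1$ and $\mathcal U_2$ are at least $\eta$ apart in ${\rm dist}_*$.

Apply (13) to $f=\min\{1,{\rm dist}_*(\cdot,\mathcal U_1)/\eta\}$. This function satisfies $\sigma|\nabla f|\le1/\eta$, and its gradient vanishes almost everywhere outside $\mathcal U_3$. We obtain

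$$\mu(\mathcal U_3)\ge\beta\min\{\mu(\mathcal U_1),\mu(\mathcal U_2)\},\qquad\beta=\frac1{480\,d^3\sqrt D}.$$

The minimum is at least $\mu(\mathcal U)-\mu(\mathcal U_3)$, so $\mu(\mathcal U_3)\ge\beta\mu(\mathcal U)/2$.

From every point of $\mathcal U_3$ with $\sigma\ge u$, the walk crosses between $\mathcal U$ and its complement with probability at least $\alpha/2$. By reversibility,

$$\mathcal F(\mathcal U)\ge\frac\alpha4\big[\mu(\mathcal U_3)-\mu(\sigma<u)\big]\ge\frac{\alpha\beta}8\Big[\mu(\mathcal U)-\frac2\beta\,\mu(\sigma<u)\Big].$$

Take $\zeta=\varepsilon/(2K)$. If $C$ is large enough, (13) and the assumption on $L$ give $2\mu(\sigma<u)/\beta\le\zeta$ and $\ln(2K/\varepsilon)\le L$. Thus (15) applies with $\varphi=\alpha\beta/8$, for which $\varphi^{-2}=O(d^7L^2)$. Both terms of (15) are at most $\varepsilon/2$ once $T\ge Cd^7L^3$. ∎

## 6. Bures volume of the set of channels

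Let $\langle\cdot\rangle_{\rm GUE}$ denote the average over Hermitian $N\times N$ matrices $H$, with eigenvalues $h_j$, under the normalised weight $e^{-{\rm Tr}H^2}$.

**Theorem 3.** *For all $N\ge1$ and $s\ge3$,*

$$V_{N,s}=\pi^{d/2}\Big\langle e^{N+2i\,{\rm Tr}H}\prod_{j,k=1}^N\big(2+i(h_j+h_k)\big)^{1-s}\Big\rangle_{\rm GUE}.\tag{16}$$

*For a qubit input,*

$$V_{2,s}=\frac{\pi^{2s-2}}{2\,(2s-3)!}\int_0^1\frac{t^{s-2}(1-t)^{s-3/2}}{(1+t)^{3/2}}\,dt .\tag{17}$$

**Proof.** The volume from [2] and the Laplace transform from [3] combine into the following statement. On the cone of positive matrices of size $n$, for $K>0$ with eigenvalues $k_j$,

$$\int e^{-{\rm Tr}K\rho}\,d{\rm vol}(\rho)=\pi^{n^2/2}\prod_{j,l=1}^n\big(\sqrt{k_j}+\sqrt{k_l}\big)^{-1}.$$

Let $p(\xi)$ be the density of the image of the Bures volume of the cone in $\mathcal A$ under $\xi={\rm Tr}_2\rho$. Apply the formula in each block to $K\otimes1$. This gives

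$$\int e^{-{\rm Tr}K\xi}\,p(\xi)\,d\xi=\pi^{N^2s/2}\prod_{j,l=1}^N\big(\sqrt{k_j}+\sqrt{k_l}\big)^{-s}.\tag{18}$$

By section 2, $V_{N,s}=2^{N^2}p(1)$.

The fibre over $\xi$ is $\xi^{1/2}\Omega\,\xi^{1/2}$. This congruence multiplies each ordered eigenvalue in each block by a factor between the extreme eigenvalues of $\xi$. By (5), the integrals over all fibres are therefore finite, since almost all of them are, and $p$ is continuous by dominated convergence.

Continue (18) analytically to $K=1+iY$. Let $y_j$ be the eigenvalues of $Y$, put $z_j=\sqrt{1+iy_j}$, and write $\Delta$ for the Vandermonde determinant. We have $|z_j+z_l|\ge2$ and $|y_j-y_l|\le\sqrt2\,|z_j+z_l|^2$. Hence $\Delta(y)^2\prod_{j,l}|z_j+z_l|^{-s}$ is bounded by a constant times $\prod_j|z_j|^{-s}$, which is integrable for $s\ge3$. Fourier inversion gives

$$V_{N,s}=\pi^{N^2s/2-N^2}\int dY\;e^{\sum_jz_j^2}\prod_{j,l}(z_j+z_l)^{-s}.$$

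We now take the $z_j$ as integration variables, as was done for the purity in [4]. Then

$$\Delta(y)^2\,dy=(-i)^{N^2}\Delta(z)^2\prod_{j,l}(z_j+z_l)\,dz ,$$

and each $z_j$ runs along the right branch of the hyperbola ${\rm Re}\,z^2=1$.

Move the contours, one at a time, to the line $z=1+ih$. Between the two curves we have ${\rm Re}\,z\ge1$ and ${\rm Re}\,z^2\le1$. There the integrand is holomorphic and is $O(|z|^{1-s})$ in the variable being moved. The intermediate integrals converge absolutely, because the variables already on the line have Gaussian decay. Since $\int e^{-{\rm Tr}H^2}dH=\pi^{N^2/2}$, the result is (16).

For $N=2$ put $x=(z_1+z_2)/\sqrt2$ and $y=(h_1-h_2)/\sqrt2$. Then (16) becomes

$$V_{2,s}=2\cdot4^{1-s}\pi^{2s-3}\int_{\mathbb R}dy\,y^2e^{-y^2}\int_{\sqrt2+i\mathbb R}\frac{dx}{i}\,e^{x^2}x^{2-2s}(x^2+y^2)^{1-s}.$$

In the variable $x^2$ the inner integral is the inverse Laplace transform of a product of two powers. It equals

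$$\frac{\pi}{\Gamma(s-1)\Gamma(s-\frac12)}\int_0^1t^{s-2}(1-t)^{s-3/2}e^{-ty^2}dt .$$

Integration over $y$ and the duplication formula for $\Gamma$ give (17). ∎

For $N=1$, formula (16) returns the value $2^{1-s}\pi^{s/2}/\Gamma(s/2)$ of [2]. For qubit channels we have $N=2$ and $s=4$. The integral in (17) is then $56/3-95\pi/16$, so

$$V_{2,4}=\frac{\pi^6\,(896-285\pi)}{11520}\approx0.0539 .$$

For Choi matrices normalised to unit trace, all these volumes are multiplied by $N^{-d/2}$.

The output enters (16) only through $s$. Thus, for every input dimension, the channels into an $M$-level system have the same Bures volume as the POVMs with $M^2$ outcomes.

## 7. Spectra of large Bures channels

We now take a single block. Let $\langle\cdot\rangle_B$ denote the average over Bures states of size $D=NM$. Let $D_B$ be the Bures distance, that is, the least Euclidean distance between purifications.

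**Theorem 4.** *There is an absolute constant $C$ such that, for all $N\ge1$ and $M\ge2$, every function $f$ on states of size $D$ that is 1-Lipschitz for $D_B$ satisfies*

$$\int\big|f(J/N)-\langle f\rangle_B\big|\,d\mu(J)\le C/\sqrt M .$$

**Proof.** As $D_B\le\sqrt2$, we may assume that $M$ is large. Let $\rho$ be a Bures state and put $\xi=N\,{\rm Tr}_2\rho$. Theorem 2, with input dimension one, gives (8) for $\rho$ with $\kappa=D^2-2\ge D^2/2$.

For a unit vector $v$, the function $\langle v|\xi|v\rangle^{1/2}$ is $\sqrt N$-Lipschitz and has mean square one. By (8), it differs from one by more than $2/M^2+c/M$ with probability at most $2e^{-c^2N/4}$. Take a union bound over a $1/4$-net of at most $9^{2N}$ unit vectors. For an absolute constant $c'$ and $\delta=c'/M$, the event $e^{-\delta}\le\xi\le e^\delta$ then has probability at least $1/2$.

Write $\rho=\xi^{1/2}J\xi^{1/2}/N$ with $J\in\Omega$. On this event $D_B(\rho,J/N)\le\delta$. The conditional density of $J$ given $\xi$ is proportional to $w(\xi^{1/2}J\xi^{1/2})$, which by (5) is within a factor $e^{\delta D^2/2}$ of $w(J)$. So $\mu$ is at most $e^{\delta D^2}$ times this conditional law. Applying (8) to $f(\rho)$, we find

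$$\mu\big(|f(J/N)-\langle f\rangle_B|>t+\delta\big)\le4e^{\delta D^2-D^2t^2/4}.$$

The choice $t=4\sqrt\delta$ completes the proof. ∎

For a 1-Lipschitz function $g$ on the line, $f(\rho)=D^{-1}{\rm Tr}\,g(\sqrt{D\rho})$ is 1-Lipschitz, by Mirsky's inequality for singular values. Therefore, as $M\to\infty$ with $N$ arbitrary, the empirical spectrum of $MJ$ converges in probability to the same law as that of $D\rho$. This is the Bures level density on $[0,3\sqrt3]$ found in [3, 21].

## 8. Concluding remarks

The Bures prior on channels with $M^2\ge2N$ can be generated to any accuracy in polynomially many steps. The same holds for POVMs with $s\ge\max(3,2N)$ outcomes. This covers channels from a system to itself and POVMs with $N^2$ outcomes, for all $N\ge2$. A lower bound on the Ricci curvature does the work that log-concavity does for the flat measure.

The result has three limitations. Unlike the formula of [4] for states, the walk reaches the measure only up to an error $\varepsilon$. The degree of the polynomial in Theorem 1 is large, and we have not tried to reduce it. Finally, for $s<2N$ the walk still preserves $\mu$ and the volume formula still holds, but its rate of convergence remains open.

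## Appendix A. Inequalities implied by the Ricci bound

**Lemma 3.** *Let a Riemannian manifold of dimension at least two have finite volume and ${\rm Ric}\ge\kappa\ge0$. Suppose any two points are joined by a minimising geodesic of length at most $\ell$. Then the normalised volume $\mu$ satisfies*

$$\int|f-\langle f\rangle|\,d\mu\le2\ell\int|\nabla f|\,d\mu$$

*for bounded locally Lipschitz $f$. If $\kappa>0$, it also satisfies (8).*

**Proof.** We use Klartag's localisation theorem [22, Theorem 1.2], which does not require completeness. Under the present hypotheses it says the following. For any bounded $g$ with $\int g\,d\mu=0$, the measure $\mu$ is a mixture of probability measures, under almost each of which $g$ has mean zero. Each of them is a point mass, or lies on a minimising geodesic with a density $q$ satisfying $(-\ln q)''\ge\kappa$.

Take $g=f-\langle f\rangle$. On one geodesic, with distribution function $G$,

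$$\int|f-\langle f\rangle|\,q\le\iint|f(x)-f(y)|\,q(x)q(y)\le2\int|f'|\,G(1-G).$$

Since $q$ is unimodal, it is at most $q(x)$ on one side of $x$. Hence $G(1-G)\le\ell q$, and averaging over the mixture proves the first claim.

For $\kappa>0$, each density $q$ satisfies the Poincaré inequality with constant $1/\kappa$ and the logarithmic Sobolev inequality with constant $2/\kappa$ [23]. These pass to $\mu$ on taking $g=f-\langle f\rangle$ and $g=f^2-\langle f^2\rangle$ respectively. The tail bound in (8) follows from the second inequality by Herbst's argument [23]. ∎

## Appendix B. Normalising a Bures state

**Lemma 4.** *Let $N,M\ge2$, and let $\rho$ be a Bures state of size $NM$. The channel (1) is not distributed according to $\mu$.*

**Proof.** Write $\rho=\xi^{1/2}J\xi^{1/2}$. For fixed $\xi$ this map is linear in $J$. So the density of $J$ with respect to $\mu$ has the form

$$\chi(J)=\int\frac{w(\xi^{1/2}J\xi^{1/2})}{w(J)}\,d\nu(\xi),$$

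where $\nu$ has a positive density on states of size $N$ and does not depend on $J$. By (4), $\chi$ is finite and continuous on $\Omega$.

At $J=1/M$ the integrand equals $(\det L_\xi)^{-M^2/2}$. Now take $J=1\otimes\omega$, and let the ratios of successive eigenvalues of the state $\omega$ tend to zero. By (5), the integrand tends to

$$(\det L_\xi)^{-M/2}\,(\det\xi)^{-NM(M-1)/2}.$$

The inequality between arithmetic and geometric means gives $\det L_\xi>(\det\xi)^N$ unless $\xi$ is scalar. So this limit exceeds the integrand at $J=1/M$ for almost all $\xi$. By Fatou's lemma, $\chi$ is not constant. ∎
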